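# Tight bounds for straight-step path following in semidefinite reformulations of Lorentz cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-step algorithm of Schmieta and Alizadeh solves a problem over $N$ Lorentz cones of dimension $d+2$ in $\mathcal O(\sqrt N\log\epsilon^{-1})$ iterations, whatever the value of $d$. We ask what can be achieved if each cone is replaced, separately and independently of the data, by a projected section of a symmetric cone, and if arbitrary straight steps are allowed. Inside the spectral norm neighborhood of the central path, $\Omega(\sqrt N\log\epsilon^{-1})$ steps remain necessary in the worst case. If the replacements are semidefinite and the steps stay in the Frobenius neighborhood, the best possible worst-case count is $\Theta(\sqrt N\,d^{1/6}\log\epsilon^{-1})$. The lower bound holds for matrices of every order, and matrices of order $\Theta(d^{2/3})$ attain it. In the spectral norm neighborhood, matrices of order $2d$ remove the dependence on $d$. We assume throughout that $N\ge2$, that the neighborhood has fixed width, and that $\epsilon$ is small. The algorithms start from well-centered feasible points.

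## 1. Introduction

The aim of this article is to find out how far the iteration bounds of Schmieta and Alizadeh [SA03] can be changed by rewriting the cone. We ask whether some reformulation improves them, and whether they can be obtained within semidefinite programming (SDP).

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra of rank $r$. We write a cone-LP and the feasible set of its dual as

$$\min\{\langle \mathbf c,\mathbf x\rangle:\mathbf x\in(\mathbf b+\mathcal L)\cap\mathcal K\},\qquad \mathbf s\in(\mathbf c+\mathcal L^\perp)\cap\mathcal K, \tag{1}$$

where $\mathcal L$ is a linear subspace. The normalized gap is $\mu=\langle\mathbf x,\mathbf s\rangle/r$. For $\gamma\in(0,1)$, the neighborhoods $\mathcal N_F(\gamma)\subseteq\mathcal N_2(\gamma)$ consist of the strictly feasible pairs with

$$\|\mathbf Q_{\mathbf x^{1/2}}\mathbf s-\mu\mathbf e\|_F\le\gamma\mu\qquad\text{and}\qquad\|\mathbf Q_{\mathbf x^{1/2}}\mathbf s-\mu\mathbf e\|_2\le\gamma\mu,$$

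respectively. With the Nesterov-Todd (NT) direction [NT98], the short-step algorithm of [SA03] reduces $\mu$ by a factor $\epsilon$ in $\mathcal O(\sqrt r\log\epsilon^{-1})$ iterations in $\mathcal N_F$. The semi-long-step algorithm takes $\mathcal O(r\log\epsilon^{-1})$ iterations in $\mathcal N_2$.

These bounds do not involve the Peirce constant $d$, the common dimension of the off-diagonal Peirce spaces of a simple algebra. This constant is at most 8 except for the Lorentz cones, which we write as

$$\mathcal Q_d=\{(t,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^d:\ t,y\ge0,\ ty\ge\|w\|^2\}.$$

We therefore concentrate on $\mathcal Q_d^N$, which has rank $2N$.

The usual argument against solving such problems by SDP compares upper bounds. Arrow matrices have order $d+2$ and give $\mathcal O(\sqrt{Nd}\log\epsilon^{-1})$ iterations; see [LVBL98, AG03], and [SZ05] for a closer study of this embedding. A Schur complement of order $2\lceil\sqrt d\rceil$ gives $\mathcal O(\sqrt N d^{1/4}\log\epsilon^{-1})$, the best bound known to us for matrices of polynomial order. Clifford matrices embed the Lorentz algebra itself [FK94, SA01], but their order is exponential in $d$.

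Two kinds of lower bounds are related to our question. The theory of cone lifts [GPT13, Faw19, Ave19, Sau20, Sch21] limits the size of a reformulation. Size does not determine the iteration count, and we will see that larger matrices can be faster. Iteration lower bounds such as [SSZ91, TY96, DNT08] concern a given formulation of a linear program. Allamigeon et al. [AGV22] treat all self-concordant barriers, but their subject is strong polynomiality for linear programs.

We bound the number of steps over all cone-by-cone reformulations and all rules for choosing straight steps. No such choice improves on $\sqrt N\log\epsilon^{-1}$ inside $\mathcal N_2$. For semidefinite formulations with matrices of even order $k\ge2\lceil\sqrt d\rceil$, the best worst-case count inside $\mathcal N_F$ is

$$\Theta\Big(\sqrt N\,\max\big\{k^{1/4},\sqrt{d/k}\big\}\log\epsilon^{-1}\Big),$$

and the lower bound holds for every $k$. Its minimum over $k$ is $\Theta(\sqrt N d^{1/6}\log\epsilon^{-1})$. Thus the short-step bound of [SA03] cannot be recovered this way in its own neighborhood, although the exponent $1/4$ can be lowered. In $\mathcal N_2$, by contrast, matrices of order $2d$ recover both bounds of [SA03] quoted above. All these statements count iterations, not arithmetic operations.

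In §2 we define formulations and study them near the boundary of the cone. The lower bounds are proved in §3 and the upper bounds in §4.

## 2. Formulations of the Lorentz cone

We use the notation of [SA03]. Thus $\langle\mathbf x,\mathbf y\rangle=\operatorname{tr}(\mathbf x\circ\mathbf y)$, the norms $\|\mathbf x\|_F$ and $\|\mathbf x\|_2$ are the Euclidean and maximum norms of the vector of eigenvalues, and $\mathbf Q_{\mathbf x}$ is the quadratic representation. We need the following standard facts [FK94].

- $\|\mathbf x\circ\mathbf y\|_F\le\|\mathbf x\|_2\|\mathbf y\|_F$ and $\|\mathbf Q_{\mathbf x}\mathbf y\|_F\le\|\mathbf x\|_2^2\|\mathbf y\|_F$.
- $\det(\mathbf Q_{\mathbf x}\mathbf y)=(\det\mathbf x)^2\det\mathbf y$.
- The gradient of $\ln\det\mathbf x$ is $\mathbf x^{-1}$, and the derivative of $\mathbf x\mapsto\mathbf x^{-1}$ is $-\mathbf Q_{\mathbf x^{-1}}$.

The letter $C$ denotes positive constants, not always the same. They depend only on $\gamma$ and, for the semi-long-step algorithm, on its centering parameter $\sigma$.

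**Definition 1.** *A* formulation *of $\mathcal Q_d$ of rank $k$ consists of a Euclidean Jordan algebra $\mathcal J$ of rank $k$ with cone of squares $\mathcal K$, a subspace $\Lambda\subseteq\mathcal J$, and a linear map $\Phi:\Lambda\to\mathbb R^{d+2}$ such that*

$$\Phi(\Lambda\cap\mathcal K)=\mathcal Q_d,\qquad \Lambda\cap\operatorname{Int}\mathcal K\ne\emptyset,\qquad\ker\Phi\cap\mathcal K=\{\mathbf 0\}.$$

*It is* semidefinite, of order $k$, *if $\mathcal J$ consists of the real symmetric $k\times k$ matrices with a given block diagonal pattern.*

Given a problem with variables $\xi_1,\dots,\xi_N\in\mathcal Q_d$ and a formulation for each cone, we substitute $\xi_j=\Phi_j\mathbf x_j$ with $\mathbf x_j\in\Lambda_j\cap\mathcal K_j$. The result is a problem of the form (1), the *reformulated problem*. Its subspace $\mathcal L$ contains each $\ker\Phi_j$, and its objective vanishes there. Hence

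$$\mathbf s_j\perp\ker\Phi_j\quad\text{for every dual feasible }\mathbf s. \tag{2}$$

The last two conditions of Definition 1 are therefore necessary for strictly feasible pairs to exist.

*Example 1 (The usual formulations).* The Lorentz algebra gives a formulation of rank 2 in which $\Phi$ is a change of coordinates. Arrow matrices give a semidefinite formulation of order $d+2$. □

*Example 2 (Schur formulations).* Let $p^2\ge d$, and let $\pi:\mathbb R^d\to\mathbb R^{p\times p}$ be linear with

$$\|\pi(w)\|_F^2=p\|w\|^2. \tag{3}$$

Let $\Lambda$ consist of the symmetric matrices

$$X=\begin{pmatrix}tI&\pi(w)\\ \pi(w)^T&Y\end{pmatrix},\qquad\text{and put}\quad\Phi X=(t,\ \operatorname{tr}Y/p,\ w).$$

For $t>0$ we have $X\succeq0$ iff $Y\succeq\pi(w)^T\pi(w)/t$. For $t=0$ we have $X\succeq 0$ iff $w=0$ and $Y\succeq0$. So this is a semidefinite formulation of order $2p$. A matrix is orthogonal to $\ker\Phi$ iff its lower right block is a multiple of $I$.

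The largest determinant of a matrix $X\succeq0$ with $\Phi X=(t,y,w)$ is $(ty-\|w\|^2)^p$. If every cone is given this formulation, the reformulated central path therefore projects onto the original one. □

### 2.1. Subspaces of matrices with flat spectra

We write $|X|_q$ for the $\ell_q$ norm of the singular values of $X$. The following is a form of Dvoretzky's theorem for these norms; see [FLM77, ASW10]. We include the standard proof.

**Lemma 2.** *If $p^2\ge d$, there is a map $\pi$ satisfying (3) such that, for both $q=4$ and $q=\infty$,*

$$|\pi(w)|_q\le\rho_q\,p^{1/q}\|w\|,\qquad\rho_q=24\Big(1+\frac{\sqrt d}{p^{1/2+1/q}}\Big).$$

*Proof.* If $d\ge p^2/16$, any map satisfying (3) will do, since $\sqrt p\le4\sqrt{d/p}$.

Otherwise $p\ge5$. Let $\Gamma:\mathbb R^d\to\mathbb R^{p\times p}$ and $G\in\mathbb R^{p\times p}$ have independent standard normal entries. We use three known estimates [Gor85, DS01]:

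$$\mathbb E\max_{\|w\|=1}|\Gamma w|_q\le\mathbb E|G|_q+\sqrt d,\qquad \mathbb E|G|_\infty\le2\sqrt p,$$

$$\mathbb P\Big(\min_{\|w\|=1}\|\Gamma w\|_F\le p-\sqrt d-\tau\Big)\le e^{-\tau^2/2}.$$

The first is the Chevet-Gordon inequality for a norm dominated by the Euclidean norm. Take $\tau=p/2$ and apply Markov's inequality twice. With probability at least $1/3-e^{-25/8}>0$, the minimum is at least $p/4$ and each of the two maxima is at most $3(2p^{1/2+1/q}+\sqrt d)$. Then $\pi=\sqrt p\,\Gamma(\Gamma^*\Gamma)^{-1/2}$ has the required properties. □

### 2.2. Analytic centers near the boundary

Now fix an arbitrary formulation of rank $k$. The map $\Phi$ takes $\Lambda\cap\operatorname{Int}\mathcal K$ onto $\operatorname{Int}\mathcal Q_d$. Since $\ker\Phi\cap\mathcal K=\{\mathbf 0\}$, bounded sets have bounded preimages in $\Lambda\cap\mathcal K$.

For $\xi\in\operatorname{Int}\mathcal Q_d$, let $\mathbf a(\xi)$ maximize $\det\mathbf x$ over all $\mathbf x\in\Lambda\cap\mathcal K$ with $\Phi\mathbf x=\xi$. It is the unique positive definite element of this set with

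$$\mathbf a(\xi)^{-1}\perp\ker\Phi. \tag{4}$$

The map $\mathbf a$ is semialgebraic and positively homogeneous of degree one. It is smooth by the implicit function theorem.

For $w\in\mathbb R^d$ and $\eta>0$, write $\mathbf a(w,\eta)=\mathbf a(1,\|w\|^2+\eta,w)$. Let $\partial_\omega$ denote the derivative with respect to $w$ in the direction $\omega$. Define

$$\ell=\ln\det\mathbf a,\qquad\mathbf g_\omega=\sqrt\eta\,\mathbf Q_{\mathbf a^{-1/2}}\partial_\omega\mathbf a,\qquad\mathbf h=\eta\,\mathbf Q_{\mathbf a^{-1/2}}\partial_\eta\mathbf a.$$

Then $\mathbf g_\omega$ is linear in $\omega$, and

$$\sqrt\eta\,\partial_\omega\ell=\operatorname{tr}\mathbf g_\omega,\qquad\eta\,\partial_\eta\ell=\operatorname{tr}\mathbf h. \tag{5}$$

**Lemma 3.** *There is a point $w_0$ such that all $\mathbf g_\omega$ and $\mathbf h$ have limits $\bar{\mathbf g}_\omega$ and $\bar{\mathbf h}$ as $(w,\eta)\to(w_0,0)$. With $m=\operatorname{tr}\bar{\mathbf h}$,*

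$$\operatorname{tr}\bar{\mathbf g}_\omega=0,\qquad\|\bar{\mathbf g}_\omega\|_F^2=2m\|\omega\|^2,\qquad m\ge\tfrac12.$$

*Proof.* We first show that the maps are bounded. Let $\dot{\mathbf a}$ be the derivative of $\mathbf a$ at $\xi$ in a direction $\dot\xi$ with $\xi\pm\dot\xi\in\mathcal Q_d$. Differentiating (4) gives $\mathbf Q_{\mathbf a^{-1}}\dot{\mathbf a}\perp\ker\Phi$. So $\dot{\mathbf a}$ minimizes $\|\mathbf Q_{\mathbf a^{-1/2}}\mathbf x\|_F$ over all $\mathbf x\in\Lambda$ with $\Phi\mathbf x=\dot\xi$.

Choose $\mathbf x_\pm\in\Lambda\cap\mathcal K$ with $\Phi\mathbf x_\pm=\xi\pm\dot\xi$, and compare with $\mathbf x=(\mathbf x_+-\mathbf x_-)/2$. On $\mathcal K$ the Frobenius norm is at most the trace, so by (4),

$$\|\mathbf Q_{\mathbf a^{-1/2}}\dot{\mathbf a}\|_F\le\tfrac12\langle\mathbf a^{-1},\mathbf x_++\mathbf x_-\rangle=\langle\mathbf a^{-1},\mathbf a\rangle=k.$$

This applies to $\mathbf h$, for which $\dot\xi=(0,\eta,0)$. It also applies to $\mathbf g_\omega$ with $\|\omega\|=1$, for which

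$$\xi\pm\dot\xi=(1,\ \|w\pm\sqrt\eta\,\omega\|^2,\ w\pm\sqrt\eta\,\omega).$$

These two points lie on the boundary of $\mathcal Q_d$. So $\mathbf a+\dot{\mathbf a}$ is not positive definite, which gives $\|\mathbf g_\omega\|_F\ge1$ for unit $\omega$.

Consider the map sending $(w,\eta)$ to $\mathbf h$ and the $\mathbf g_\omega$, with $\omega$ running through a basis. It is bounded, continuous and semialgebraic. Its graph has dimension $d+1$, so the closure of the graph minus the graph has dimension at most $d$ [BCR98, §2.8]. Hence for some $w_0$ the set of cluster values at $(w_0,0)$ is finite. This set is also a decreasing intersection of nonempty compact connected sets, namely the closures of the images of half-balls. It is therefore a single point, and the limits exist.

To evaluate them we use the following remark. Suppose that $\sqrt\eta\,\varphi(w,\eta)\to0$ as $\eta\to0$, uniformly for $w$ near $w_0$, and that $\sqrt\eta\,\partial_\omega\varphi$ has a limit at $(w_0,0)$. Then this limit is zero. Otherwise $\varphi$ would change by at least a constant times $\eta^{-1/2}$ along a short fixed interval in the direction $\omega$.

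Near $(w_0,0)$ the function $\ell$ is bounded above. Fix $\mathbf x^\circ\in\Lambda\cap\operatorname{Int}\mathcal K$. For a small fixed $\tau>0$, the point $(1,\|w\|^2+\eta,w)-\tau\eta\,\Phi\mathbf x^\circ$ lies in $\mathcal Q_d$, and so $\det\mathbf a\ge(\tau\eta)^k\det\mathbf x^\circ$. Thus $|\ell|=\mathcal O(\log\eta^{-1})$. The remark and (5) give $\operatorname{tr}\bar{\mathbf g}_\omega=0$.

Finally, $\Phi\,\partial_\omega^2\mathbf a=2\|\omega\|^2\,\Phi\,\partial_\eta\mathbf a$. Using (4) we obtain

$$\sqrt\eta\,\partial_\omega\operatorname{tr}\mathbf g_\omega=\eta\,\partial_\omega^2\ell=\eta\langle\mathbf a^{-1},\partial_\omega^2\mathbf a\rangle-\|\mathbf g_\omega\|_F^2=2\|\omega\|^2\operatorname{tr}\mathbf h-\|\mathbf g_\omega\|_F^2.$$

The remark, applied to the bounded function $\operatorname{tr}\mathbf g_\omega$, gives the second identity. Since $\|\bar{\mathbf g}_\omega\|_F\ge1$ for unit $\omega$, we get $m\ge1/2$. □

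## 3. Polygonal paths and lower bounds

A *polygonal path* in a neighborhood is a chain of segments of primal-dual pairs, all of whose points belong to that neighborhood. No rule is imposed on the choice of the segments. Primal and dual displacements are orthogonal, so $\mu$ is affine along each segment.

### 3.1. Curvature and the length of a segment

Let $\mathbf x(\mu)$ and $\mathbf s(\mu)=\mu\,\mathbf x(\mu)^{-1}$ be the central path of (1). Put

$$\mathbf v(\mu)=\mu\,\mathbf Q_{\mathbf x(\mu)^{-1/2}}\mathbf x'(\mu),\qquad\chi(\mu)=\|\mathbf v-\mathbf v^2\|_F^{1/2}.$$

Differentiating $\mathbf s(\mu)$ gives $\mathbf e-\mathbf v=\mathbf Q_{\mathbf x^{1/2}}\mathbf s'$. Hence $\mathbf v$ is the orthogonal projection of $\mathbf e$ onto $\mathbf Q_{\mathbf x^{-1/2}}\mathcal L$. In particular,

$$\operatorname{tr}(\mathbf v-\mathbf v^2)=0. \tag{6}$$

The function $\chi$ is the curvature of Sonnevend, Stoer and Zhao [SSZ91]. Its relation to predictor-corrector methods over symmetric cones is studied in [KOT14]. We need a version of that relation for arbitrary segments and arbitrary $\gamma<1$.

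**Lemma 4.** *If a segment in $\mathcal N_F(\gamma)$ has gaps $(1\pm\theta)\mu$ at its ends, with $\theta\geq 0$, then $\theta\,\chi(\mu)\le C$.*

*Proof.* The neighborhood is scaling invariant [SA03, Proposition 29], so we may assume that $\mu=1$ and $\mathbf x(1)=\mathbf s(1)=\mathbf e$. Write the segment as

$$\mathbf x_\tau=\mathbf x_0+\tau\mathbf u,\qquad\mathbf s_\tau=\mathbf s_0+\tau\mathbf u',\qquad|\tau|\le1,$$

with gap $1+\tau\theta$. Here $\mathbf x_0-\mathbf e$ and $\mathbf u$ lie in $\mathcal L$, while $\mathbf s_0-\mathbf e$ and $\mathbf u'$ lie in $\mathcal L^\perp$. It follows that $\operatorname{tr}\mathbf x_0+\operatorname{tr}\mathbf s_0=2r$. With $\psi(\lambda)=\lambda-1-\ln\lambda\geq 0$ we get

$$\operatorname{tr}\psi(\mathbf x_0)+\operatorname{tr}\psi(\mathbf s_0)=\operatorname{tr}\psi\big(\mathbf Q_{\mathbf x_0^{1/2}}\mathbf s_0\big)\le\frac{\gamma^2}{2(1-\gamma)^2}.$$

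So the eigenvalues of $\mathbf x_0$ and $\mathbf s_0$ lie in $[1/B,B]$, where $B\ge1$ depends only on $\gamma$. On that interval $\psi(\lambda)\ge(\lambda-1)^2/(2B^2)$, whence $\|\mathbf x_0-\mathbf e\|_F\le C$ and $\|\mathbf s_0-\mathbf e\|_F\le C$. Positivity at $\tau=\pm1$ gives $\|\mathbf u\|_2,\|\mathbf u'\|_2\le B$.

Let $\tau=\pm1/(2B^2)$. Both $\mathbf x_\tau$ and $\mathbf e+\tau\mathbf u$ lie in the convex set $\{\mathbf x\succeq\mathbf e/(2B)\}$, on which inversion is $4B^2$-Lipschitz. Also

$$\mathbf s_\tau-(1+\tau\theta)\mathbf x_\tau^{-1}=\mathbf Q_{\mathbf x_\tau^{-1/2}}\big(\mathbf Q_{\mathbf x_\tau^{1/2}}\mathbf s_\tau-(1+\tau\theta)\mathbf e\big)$$

has Frobenius norm at most $4B$. Together these estimates give

$$\|\mathbf e+\tau\mathbf u'-(1+\tau\theta)(\mathbf e+\tau\mathbf u)^{-1}\|_F\le C.$$

Taking the Jordan product with $\mathbf e+\tau\mathbf u$ yields

$$\|\tau(\mathbf u+\mathbf u'-\theta\mathbf e)+\tau^2\,\mathbf u\circ\mathbf u'\|_F\le C.$$

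This holds for both signs of $\tau$, so $\|\mathbf u+\mathbf u'-\theta\mathbf e\|_F\le C$ and $\|\mathbf u\circ\mathbf u'\|_F\le C$.

The components of $\mathbf u+\mathbf u'-\theta\mathbf e$ in $\mathcal L$ and $\mathcal L^\perp$ are $\mathbf f=\mathbf u-\theta\mathbf v$ and $\mathbf f'=\mathbf u'-\theta(\mathbf e-\mathbf v)$. Both have Frobenius norm at most $C$. Now

$$\theta^2(\mathbf v-\mathbf v^2)=\mathbf u\circ\mathbf u'-\mathbf u\circ\mathbf f'-\mathbf f\circ\mathbf u'+\mathbf f\circ\mathbf f',$$

and each of the four terms has Frobenius norm at most $C$. □

### 3.2. A hard problem

Let $N\ge2$, and fix a formulation for each of the $N$ cones. Number them so that the first has the least rank, $k$. Let $M$ be the sum of the other ranks, so that $M\ge(N-1)k$.

Apply Lemma 3 to the first formulation. For a unit vector $\omega$, consider the problem

$$\begin{aligned}\min\quad&y-2w_0^Tw+\|w_0\|^2\\ \text{s.t.}\quad&\xi_1=(1,y,w)\in\mathcal Q_d,\qquad w=w_0+z\omega,\\&\xi_j=(z,z,0)\in\mathcal Q_d,\qquad j=2,\dots,N.\end{aligned} \tag{7}$$

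With $\eta=y-\|w\|^2$, it asks to minimize $\eta+z^2$ over $\eta,z\ge0$. Both (7) and its reformulation are strictly feasible and have compact level sets, so their duals are strictly feasible as well.

The last $N-1$ cones press the central path against the curved boundary of the first. Moving a central path by repeating constraints is a device used in [DNT08].

**Lemma 5.** *Let $\kappa=4/(1-\gamma)$. At every point of $\mathcal N_2(\gamma)$ for the reformulated problem,*

$$\kappa^{-1}\sqrt{2M\mu}\le z\le\sqrt{2M\mu},\qquad\eta\le2k\mu. \tag{8}$$

*If a segment in $\mathcal N_2(\gamma)$ has values $\mu_1\ge\mu_2$ and $z_1,z_2$ at its ends, then $\mu_1\le16\kappa^4\mu_2$ and $|\ln(z_1/z_2)|\le C/\sqrt N$.*

*Proof.* Fix the dual point $\mathbf s$. By (1) and (2), there are numbers $f$ and $\zeta>0$ such that every primal feasible $\mathbf x$ satisfies

$$\langle\mathbf x,\mathbf s\rangle=\eta+z^2+f,\qquad\sum_{j\ge2}\langle\mathbf x_j,\mathbf s_j\rangle=2\zeta z.$$

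Hence $\langle\mathbf x_1,\mathbf s_1\rangle=\eta+(z-\zeta)^2+f-\zeta^2$. This is nonnegative at a feasible point with $(z,\eta)=(\zeta,0)$, so $f\ge\zeta^2$.

At the given point of $\mathcal N_2(\gamma)$ we conclude that

$$\eta\le\langle\mathbf x_1,\mathbf s_1\rangle\le2k\mu,\qquad z^2+\zeta^2\le(M+k)\mu\le2M\mu,\qquad2\zeta z\ge(1-\gamma)M\mu.$$

These inequalities imply (8).

Apply (8) to the two ends of the segment, and to the point with weight $\lambda$ on the first end. Since $z$ and $\mu$ are affine, we get $\kappa^{-1}\sqrt{\lambda\mu_1}\le\lambda\sqrt{\mu_1}+\sqrt{\mu_2}$. The choice $\lambda=1/(4\kappa^2)$ gives $\mu_1\le16\kappa^4\mu_2$.

Since $y$ is affine, the value of $\eta$ at the midpoint is at least $(z_1-z_2)^2/4$. So $|z_1-z_2|\le\sqrt{8k\mu_1}$, while $\min\{z_1,z_2\}\ge\kappa^{-1}\sqrt{2M\mu_2}$. Therefore $|\ln(z_1/z_2)|\le C\sqrt{k/M}\le C/\sqrt N$. □

**Lemma 6.** *As $\mu\to0$, the element $\mathbf v(\mu)$ has a limit $\bar{\mathbf v}$, and $\lim\chi(\mu)^2\ge(N-1)\sqrt k/4$. If the first formulation is semidefinite, $\omega$ can be chosen so that in addition*

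$$\|\bar{\mathbf v}\|_2\ge\frac12\sqrt{\frac{(N-1)d}k},\qquad\lim\chi(\mu)^2\ge\frac{(N-1)d}{64k}.$$

*Proof.* On the central path each $\mathbf x_j$ is the analytic center over $\xi_j$. By homogeneity of the analytic centers, $(z,\eta)$ minimizes

$$(\eta+z^2)/\mu-\ell(w_0+z\omega,\eta)-M\ln z.$$

By (5), the optimality conditions are

$$\frac\eta\mu=\operatorname{tr}\mathbf h,\qquad\frac{2z^2}\mu=M+\frac z{\sqrt\eta}\operatorname{tr}\mathbf g_\omega.$$

By (8), $(z,\eta)\to0$, so Lemma 3 gives $\eta/\mu\to m>0$. Then $z/\sqrt\eta$ is bounded, by (8) again, and so $z^2/\mu\to M/2$.

The functions $\mu\eta'/\eta$ and $\mu z'/z$ of $\mu$ are semialgebraic, so they have limits in $[-\infty,\infty]$. By l'Hôpital's rule these equal the limits of $\ln\eta/\ln\mu$ and $\ln z/\ln\mu$, which are $1$ and $1/2$. Consequently

$$\mathbf v_1=\frac{\mu z'}{\sqrt\eta}\mathbf g_\omega+\frac{\mu\eta'}\eta\mathbf h\ \longrightarrow\ G(\omega)+\bar{\mathbf h},\qquad\text{where } G(\omega)=\sqrt{\frac M{8m}}\,\bar{\mathbf g}_\omega,$$

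and $\mathbf v_j=(\mu z'/z)\mathbf e_j\to\mathbf e_j/2$ for $j\ge2$. From (6) we get $\operatorname{tr}(\bar{\mathbf v}_1^2-\bar{\mathbf v}_1)=M/4$. The Cauchy-Schwarz inequality gives

$$\lim\chi^2\ge\frac M{4\sqrt k}\ge\frac{(N-1)\sqrt k}4.$$

Now let the first formulation be semidefinite. The map $G$ is linear, and $\|G(\omega)\|_F^2=M\|\omega\|^2/4$ by Lemma 3. The squared norms of the $k^2$ linear functionals $\omega\mapsto G(\omega)_{ab}$ therefore add up to $Md/4$. One of them has norm at least

$$\lambda=\frac{\sqrt{Md}}{2k}\ge\frac12\sqrt{\frac{(N-1)d}k}.$$

Choose a unit $\omega$ with $|G(\omega)_{ab}|\ge\lambda$, and choose its sign so that $G(\omega)_{ab}\,\bar{\mathbf h}_{ab}\ge0$. Then $\|\bar{\mathbf v}_1\|_2\ge|(\bar{\mathbf v}_1)_{ab}|\ge\lambda$.

If $\lambda\ge2$, then $\lim\chi^2\ge\lambda^2-\lambda\ge\lambda^2/2$. If $\lambda<2$, the first bound gives $\lim\chi^2\ge1/4\ge\lambda^2/16$. □

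### 3.3. The lower bounds

**Theorem 7.** *Let $N\ge2$, $d\ge1$ and $\gamma\in(0,1)$. Fix a formulation for each of $N$ copies of $\mathcal Q_d$, and let $k$ be their least rank. There are a problem over $\mathcal Q_d^N$ and a number $\bar\mu>0$ with the following property.*

*Let $0<\mu_0\le\bar\mu$ and $0<\epsilon\le((1-\gamma)/4)^4$. Suppose that a polygonal path with $T$ segments for the reformulated problem starts with gap $\mu_0$ and ends with gap at most $\epsilon\mu_0$.*

1. *If the path lies in $\mathcal N_2(\gamma)$, then $T\ge C^{-1}\sqrt N\,\ln\epsilon^{-1}$.*
2. *If it lies in $\mathcal N_F(\gamma)$, then $T\ge C^{-1}\sqrt N\,k^{1/4}\ln\epsilon^{-1}$.*
3. *If it lies in $\mathcal N_F(\gamma)$ and the formulations are semidefinite, then*

$$T\ge C^{-1}\sqrt N\,\max\big\{k^{1/4},\sqrt{d/k}\big\}\ln\epsilon^{-1}\ \ge\ C^{-1}\sqrt N\,d^{1/6}\ln\epsilon^{-1}.$$

*Proof.* Take problem (7), with $\omega$ as in Lemma 6. By (8), $\ln z$ decreases along the path by at least $\frac12\ln\epsilon^{-1}-\ln\kappa\ge\frac14\ln\epsilon^{-1}$. Lemma 5 now gives the first statement.

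For the other two, let $\bar\chi=\lim\chi(\mu)$, and choose $\bar\mu$ so that $\chi\ge\bar\chi/2$ on $(0,\bar\mu]$. Discard the part of the path before its last point with gap $\mu_0$. Consider a remaining segment, with end gaps $\mu_1=(1+\theta)\mu$ and $\mu_2=(1-\theta)\mu$, where $\theta\ge0$. Lemmas 5 and 4 give

$$\ln\frac{\mu_1}{\mu_2}\le\frac{2\theta\mu}{\mu_2}\le C\theta\le\frac C{\bar\chi}.$$

Hence $T\ge C^{-1}\bar\chi\ln\epsilon^{-1}$, and Lemma 6 bounds $\bar\chi$ from below. The last inequality holds because $(k^{1/4})^{2/3}(\sqrt{d/k})^{1/3}=d^{1/6}$. □

The same problem limits individual Newton steps, whatever neighborhood is used.

**Corollary 8.** *In Theorem 7, let the formulations be semidefinite. Start at a central point with sufficiently small gap, and take any Monteiro-Zhang direction with centering parameter $\sigma\in[0,1)$. Every feasible step size satisfies*

$$\alpha\le\frac4{1-\sigma}\sqrt{\frac k{(N-1)d}}.$$

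*Proof.* At a central point all these directions coincide. After scaling the point to $(\mathbf e,\mathbf e)$, the direction is $-(1-\sigma)(\mathbf v,\mathbf e-\mathbf v)$. One of $\mathbf v$ and $\mathbf e-\mathbf v$ has an eigenvalue at least $\|\mathbf v\|_2$, so $\alpha(1-\sigma)\|\mathbf v\|_2\le1$. For small $\mu$ we have $\|\mathbf v\|_2\ge\|\bar{\mathbf v}\|_2/2$, and Lemma 6 applies. □

## 4. Newton's method on Schur formulations

We now give every cone the formulation of Example 2, with $\pi$ from Lemma 2. The iterates $X,S$ are block diagonal, with $N$ blocks of order $2p$. For such matrices put

$$[X]_q=\Big(\sum_j|X_j|_q^2\Big)^{1/2}.$$

When analyzing a single step we divide $S$ by $\mu$, so that $\mu=1$. Let $W=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ be the NT scaling matrix, and put

$$Z=W^{-1/2}XW^{-1/2}=W^{1/2}SW^{1/2},\qquad U=W^{-1/2}\Delta XW^{-1/2},\qquad V=W^{1/2}\Delta SW^{1/2}.$$

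The NT direction with parameter $\sigma\in[0,1]$ is determined by $\Delta X\in\mathcal L$, $\Delta S\in\mathcal L^\perp$ and

$$U+V=R,\qquad\text{where } R=\sigma Z^{-1}-Z.$$

Each block of $Z^2$ is similar to the corresponding block of $XS$. By orthogonality,

$$\|U\|_F^2+\|V\|_F^2=\|R\|_F^2. \tag{9}$$

### 4.1. Bounds for the scaled directions

The usual analysis bounds $U\circ V$ by (9) alone. This allows the whole norm of $U$ to sit in one eigenvalue, which our formulation prevents.

**Lemma 9.** *Let $(X,S)\in\mathcal N_2(\gamma)$ and $q\in\{4,\infty\}$. For each block $j$,*

$$|U_j|_q\le C|R_j|_q+C\rho_q\,p^{1/q-1/2}\big(\|U_j\|_F+\|V_j\|_F\big). \tag{10}$$

*Consequently $[U]_q$ and $[V]_q$ are at most $C\rho_q[R]_q$.*

*Proof.* We work in one block and drop its index. Let

$$P=\begin{pmatrix}aI&0\\ \pi(u)^T&bI\end{pmatrix},\qquad a,b>0,\quad u\in\mathbb R^d.$$

The map $X\mapsto PXP^T$ preserves $\Lambda$ and $\ker\Phi$. So $S\mapsto P^{-T}SP^{-1}$ preserves $(\ker\Phi)^\perp$. Under these maps $W$ becomes $PWP^T$, and $U,V,R$ are conjugated by one orthogonal matrix.

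By (2), the lower right block of $S$ is a multiple of $I$. We can therefore choose $P$ so that $X=\operatorname{diag}(I,Y)$ and $S_{22}=I$. Then $Y$ is the lower right block of $X^{1/2}SX^{1/2}$, so its eigenvalues lie in $[1-\gamma,1+\gamma]$. Hence $W$ and $W^{-1}$ have spectral norm at most $C$. Each norm of $U$ or $V$ that we use is thus within a factor $C$ of the same norm of $\Delta X$ or $\Delta S$.

Since $\Delta X\in\Lambda$ and $\Delta S\perp\ker\Phi$, we can write

$$\Delta X=D+\begin{pmatrix}0&0\\0&\Delta Y\end{pmatrix},\qquad D=\begin{pmatrix}\Delta t\,I&\pi(\Delta w)\\ \pi(\Delta w)^T&0\end{pmatrix},\qquad(\Delta S)_{22}=\Delta s\,I.$$

By (3) and Lemma 2,

$$|D|_q\le C\rho_q\,p^{1/q-1/2}\|\Delta X\|_F,\qquad|\Delta s\,I|_q\le p^{1/q-1/2}\|\Delta S\|_F.$$

The Newton equation reads $W^{-1}\Delta XW^{-1}+\Delta S=W^{-1/2}RW^{-1/2}$. With $H=(W^{-1})_{22}$, its lower right block is

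$$H\,\Delta Y\,H=\big(W^{-1/2}RW^{-1/2}-W^{-1}DW^{-1}\big)_{22}-\Delta s\,I.$$

Since $H\succeq C^{-1}I$, we get $|\Delta Y|_q\le C(|R|_q+|D|_q+|\Delta s\,I|_q)$. This proves (10).

Now square (10) and sum over the blocks. Use (9) and $\|R\|_F^2\le(2p)^{1-2/q}[R]_q^2$ to obtain the bound for $[U]_q$. The bound for $[V]_q$ follows from $V=R-U$. □

In $\mathcal N_2(\gamma)$ we have $\|R\|_2\le C$, so $[R]_q\le C\sqrt N\,p^{1/q}$. Lemma 9 and Hölder's inequality give

$$\|U\circ V\|_F\le[U]_4[V]_4\le CN\max\{\sqrt p,\ d/p\}, \tag{11}$$

$$\|U\circ V\|_2\le[U\circ V]_\infty\le[U]_\infty[V]_\infty\le CN\max\{1,\ d/p\}. \tag{12}$$

### 4.2. The path-following algorithms

Let $\nu$ be one of the norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $[\cdot]_\infty$, and put $\delta_\nu=\nu(X^{1/2}SX^{1/2}-\mu I)/\mu$. A step of size $\alpha$ changes the gap from 1 to $1-\alpha+\alpha\sigma$, and

$$(Z+\alpha U)\circ(Z+\alpha V)-(1-\alpha+\alpha\sigma)I=(1-\alpha)(Z^2-I)+\alpha^2\,U\circ V.$$

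A product of two positive definite matrices is orthogonally similar to a triangular matrix. In that basis, its eigenvalues form the diagonal of its symmetric part. Applying this in each block gives, as in [SA03, Lemmas 30 and 32],

$$\delta_\nu(\alpha)\le\frac{(1-\alpha)\delta_\nu+\alpha^2\,\nu(U\circ V)}{1-\alpha+\alpha\sigma}. \tag{13}$$

This holds on any interval $[0,\bar\alpha]\subseteq[0,1]$ on which the right side is defined and less than 1. Indeed, the Jordan product above is then positive definite, so neither factor can become singular.

We use the predictor-corrector scheme of Mizuno, Todd and Ye [MTY93], with a norm $\nu$ and a width $\beta\le1/2$. Starting from a feasible pair with $\delta_\nu\le\beta/2$, it repeats the following steps and stops as soon as the gap reaches $\epsilon\mu_0$.

1. Move along the NT direction with $\sigma=0$ for as long as $\delta_\nu\le\beta$.
2. Take the full NT step with $\sigma=1$.

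The semi-long-step algorithm of [SA03] starts in $\mathcal N_2(\gamma)$, uses a fixed $\sigma\in(0,1)$, and takes the largest step that ends in $\mathcal N_2(\gamma)$.

**Theorem 10.** *Let $p^2\ge d$, $k=2p$ and $\gamma\in(0,1)$. Take any problem over $\mathcal Q_d^N$ with strictly feasible primal and dual, and reformulate it as above. Start each algorithm as just described.*

1. *With $\nu=\|\cdot\|_F$ and $\beta=\min\{\gamma,1/2\}$, the predictor-corrector scheme traces a polygonal path in $\mathcal N_F(\gamma)$. It stops after $\mathcal O\big(\sqrt N\max\{k^{1/4},\sqrt{d/k}\}\log\epsilon^{-1}\big)$ iterations.*
2. *Let $p=d$, $\nu=[\cdot]_\infty$ and $\beta=\min\{\gamma,\beta_0\}$, for a suitable absolute constant $\beta_0$. Then the scheme traces a polygonal path in $\mathcal N_2(\gamma)$ and stops after $\mathcal O(\sqrt N\log\epsilon^{-1})$ iterations.*
3. *The semi-long-step NT algorithm takes steps of size at least $C^{-1}/(N\max\{1,d/k\})$. It stops after $\mathcal O(N\max\{1,d/k\}\log\epsilon^{-1})$ iterations.*

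*Proof.* Consider first a corrector step, for which $R=Z^{-1}(I-Z^2)$. In the first case, (9) gives

$$\|U\circ V\|_F\le\tfrac12\|R\|_F^2\le\frac{\beta^2}{2(1-\beta)}\le\frac\beta2.$$

In the second case, $\rho_\infty=48$ and $[R]_\infty\le\sqrt2\,\beta$. Lemma 9, applied in $\mathcal N_2(1/2)$, gives $[U\circ V]_\infty\le C_0\beta^2$ with an absolute constant $C_0\ge1$. This is at most $\beta/2$ if $\beta_0=1/(2C_0)$. In both cases (13) shows that $\delta_\nu\le\beta$ throughout the step, and that $\delta_\nu\le\beta/2$ at its end.

For a predictor step, (13) gives $\delta_\nu(\alpha)\le\beta$ whenever $\alpha\le1/2$ and $\alpha^2\nu(U\circ V)\le\beta/4$. The step multiplies the gap by $1-\alpha$, and the corrector leaves the gap unchanged. The first two statements now follow from (11) and (12).

For the third, use (13) with the spectral norm. Every $\alpha\le1$ with $\alpha\|U\circ V\|_2\le\gamma\sigma$ keeps the iterate in $\mathcal N_2(\gamma)$. The gap is multiplied by $1-\alpha(1-\sigma)$, and (12) completes the proof. □

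By the third statement and Corollary 8, order $\Theta(d)$ is necessary and sufficient for the semi-long step sizes to be bounded below independently of $d$, for fixed $N\ge2$.

Combining Theorems 7 and 10 gives our main result. Fix semidefinite formulations of the $N$ cones and a neighborhood. For each strictly feasible primal-dual problem and each central starting point, consider the least number of segments in a polygonal path that reduces the gap by the factor $\epsilon$. Take the supremum over problems and starting points, and then the minimum over formulations. Call the result $T_F$ for $\mathcal N_F(\gamma)$ and $T_2$ for $\mathcal N_2(\gamma)$.

**Corollary 11.** *For $N\ge2$, $d\ge1$ and $0<\epsilon\le((1-\gamma)/4)^4$,*

$$T_F=\Theta\big(\sqrt N\,d^{1/6}\log\epsilon^{-1}\big),\qquad T_2=\Theta\big(\sqrt N\log\epsilon^{-1}\big),$$

*with constants depending only on $\gamma$.*

*Proof.* The lower bounds are in Theorem 7. For the upper bounds, use the first statement of Theorem 10 with $p=\lceil d^{2/3}\rceil$ and the second with $p=d$. □

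The semi-long-step result extends to every symmetric cone, including those with exceptional factors. Here Definition 1 is read with that cone in place of $\mathcal Q_d$.

**Corollary 12.** *Let $\mathcal K$ be a symmetric cone of rank $r$. Let $p\ge1$ be an integer that bounds the Peirce constants of its Lorentz factors. Then $\mathcal K$ has a semidefinite formulation of order at most $9rp$ on which the semi-long-step NT algorithm, started in $\mathcal N_2(\gamma)$, stops after $\mathcal O(r\log\epsilon^{-1})$ iterations for every problem.*

*Proof.* Give each Lorentz factor the Schur formulation of order $2p$ from Lemma 2. Then $\rho_\infty\le48$, and (10) holds for these blocks.

Every other simple factor, of rank $r_j$, is defined by a strictly feasible real linear matrix inequality of order at most $9r_j$. For real, complex and quaternion Hermitian matrices use the usual real forms. For the Albert algebra use the multiplication operator $L(\mathbf x)$, which has order 27 [SA03, Lemma 12]. Form one block by repeating this matrix $p$ times along the diagonal.

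In such a block, each eigenvalue of $E=X_j^{-1/2}\Delta X_jX_j^{-1/2}$ has multiplicity at least $p$. We have $U_j=FEF^T$ with $F=W_j^{-1/2}X_j^{1/2}$, and $F^TF=(X_j^{1/2}S_jX_j^{1/2})^{1/2}$ has eigenvalues in $[C^{-1},C]$. Hence $\|U_j\|_2\le Cp^{-1/2}\|U_j\|_F$.

So (10) holds for all blocks with $q=\infty$ and $\rho_\infty\le C$. The total order is at most $9rp$, so $\|R\|_F^2\le Crp$. By (9), $\|U\|_2$ and $\|V\|_2$ are at most $C\sqrt r$. As in Theorem 10, every step has size at least $C^{-1}/r$. □

## 5. Conclusion

For products of Lorentz cones, the short-step bound of [SA03] is optimal among all cone-by-cone symmetric reformulations and all straight-step methods in $\mathcal N_2$. In $\mathcal N_F$, the best semidefinite reformulation loses a factor $\Theta(d^{1/6})$. In $\mathcal N_2$, matrices of order $2d$ lose only a constant factor.

Our iteration lower bounds do not cover curved steps, the one-sided neighborhood $\mathcal N_{-\infty}$, reformulations that depend on the data, or lifts that couple several cones. We also leave open whether the factor $d/k$ in the third statement of Theorem 10 is necessary for the iteration count of every formulation. Corollary 8 limits individual steps only.
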